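# Prescribing the (In)Existence of Equilibria for 2-Players, 2-Values Games with Unimodal Valuations

Claude

*Autonomous unpublished manuscript*

## Abstract

In a *2-players, 2-values* game every cost is $a$ or $b$, with $a<b$. A *unimodal valuation* is a concave function $\mathsf F$ of the probability of paying $a$, with $\mathsf F(0)=b$, $\mathsf F(1)=a$ and a unique maximum point. Its *threshold* is $\tau(\mathsf F)=\sup\{x:\mathsf F(x)\ge b\}$. We fix the game, let the valuation vary, and ask at which thresholds an equilibrium exists. Our main result is a universality theorem:

- For any disjoint compact sets $Y,N\subset(0,1)$, there is one symmetric 2-players, 2-values game that has an $\mathsf F$-equilibrium for every unimodal $\mathsf F$ with $\tau(\mathsf F)\in Y$, and none for any unimodal $\mathsf F$ with $\tau(\mathsf F)\in N$.

In particular, a single game with $2^{\mathrm{poly}(1/\varepsilon)}$ strategies is a counterexample for all thresholds in $[\varepsilon,1-\varepsilon]$. Two existence results mark the limits of this phenomenon:

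- Every such counterexample needs $2^{\Omega(\varepsilon^{-1}\log\varepsilon^{-1})}$ strategies.
- Every game has an equilibrium at all sufficiently small thresholds. A game without equilibrium at some threshold sufficiently close to $1$ has one at every threshold in $(0,\frac14]$.

## 1 Introduction

### 1.1 Motivation and Framework

Risk-averse players are often modeled by concave valuations such as $\mathsf E+\gamma\cdot\mathsf{Var}$ and $\mathsf E+\gamma\cdot\mathsf{SD}$, where $\gamma>0$ is the risk factor. Under concave valuations, equilibria may fail to exist [4].

Georgiou, Mavronicolas and Monien [8] showed that this already happens with two cost values. They constructed games $\mathsf C_m$, $m\ge2$, and determined the unimodal valuations for which $\mathsf C_m$ has no equilibrium. In terms of the threshold $\tau$, their condition reads

$$\tau\in\Big(\tfrac1m,\tfrac2m\Big)\ \text{ for even } m,\qquad \tau\in\Big(\tfrac1m,\tfrac2{m-1}\Big)\setminus\Big\{\tfrac2{m+1}\Big\}\ \text{ for odd } m.$$

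For the two valuations above, $\tau$ grows with $\gamma$. So, for $m\ge4$, increasing risk aversion first destroys the equilibria of $\mathsf C_m$ and then brings equilibria back. Moreover, each $\mathsf C_m$ is a counterexample only inside a window whose endpoints have ratio at most $3$. This suggests the following question.

> *As risk aversion varies in one fixed 2-values game, which patterns of existence and inexistence can occur?*

For instance, must the windows of inexistence be narrow? How often can equilibria disappear and return?

### 1.2 Contribution in More Detail

We show that, away from the two ends of the range of thresholds, there is no restriction on the pattern at any fixed resolution.

- For disjoint compact $Y,N\subset(0,1)$, some symmetric 2-players, 2-values game has an equilibrium for all unimodal valuations with threshold in $Y$, and for none with threshold in $N$ (Theorem 4.1).

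For $\mathsf E+\gamma\cdot\mathsf{SD}$, existence and inexistence can therefore be prescribed on any two disjoint compact sets of positive risk factors (Corollary 4.5). For example, there is a game which, for $\gamma\in\{1,\dots,100\}$, has an equilibrium exactly when $\gamma$ is prime.

The case $Y=\emptyset$ gives a game with $2^{\mathrm{poly}(1/\varepsilon)}$ strategies and no equilibrium at any threshold in $[\varepsilon,1-\varepsilon]$ (Corollary 4.6). We complement this with two existence results.

- A game without equilibrium at one threshold in $(0,\varepsilon]$ and at one in $[\frac12,1)$ has $2^{\Omega(\varepsilon^{-1}\log\varepsilon^{-1})}$ strategies (Theorem 5.1). In contrast, $O(1/\varepsilon)$ strategies suffice for a single small threshold $\varepsilon$ [8].
- Theorem 4.1 fails if $N$ is allowed to accumulate at $0$ or at $1$ (Theorem 5.2).

### 1.3 Other Related Work

The closest work is [8], to whose arXiv version we refer. From it we take the model and three ideas: a long cycle spreads out equilibria in expectation; a strategy of constant cost $b$ then upsets them; and all-$b$ blocks are the source of further equilibria. Fiat and Papadimitriou [7] and Mavronicolas and Monien [9] prove that deciding existence is $\mathcal{NP}$-hard for various valuations. Their results fix the valuation and vary the game. We know of no earlier study of which patterns a fixed game can realize.

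Dominated sets in win-lose games were used for well-supported equilibria by Daskalakis, Mehta and Papadimitriou [5] and by Anbalagan et al. [3]. The sampling argument in Theorem 5.1 follows Althöfer [2]. Datta's universality theorem [6] concerns a different object, the set of totally mixed Nash equilibria.

### 1.4 Paper Organization

Section 2 contains definitions and two elementary lemmas. Section 3 introduces thresholds. The main construction is in Section 4, and its limits are in Section 5. Section 6 lists open problems.

## 2 Framework

### 2.1 Definitions and Preliminaries

All games are finite 2-players, 2-values games. A player *wins* if her cost is $a$, and then her strategy *beats* the opponent's. An entry $(b,b)$ is a *draw*. For a mixed strategy $p$ of one player, let $\operatorname{best}(p)$ be the largest probability with which the other player can win against $p$.

Under a valuation $\mathsf F$, a player who wins with probability $x$ has cost $\mathsf F(x)$. She is *happy* with a mixed profile if no unilateral change of her mixed strategy lowers this cost. An *$\mathsf F$-equilibrium* is a mixed profile with which both players are happy.

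A player facing $p$ is *active* if she wins with probability $\operatorname{best}(p)$, and *idle* if she wins with probability $0$. An *$\mathsf E$-equilibrium* is a mixed profile in which both players are active. One always exists, by Nash's theorem.

### 2.2 Simple Properties

Let $q$ be an odd prime and $R=\mathbb F_q^2\setminus\{0\}$. Draw an arc $r\to r'$ if $\det(r,r')=1$. Every element of $R$ has $q$ out-neighbors and $q$ in-neighbors, and $r\to r'$ excludes $r'\to r$. The first lemma is the standard expansion of point-line incidences (cf. [1]).

**Lemma 2.1.** *If $A,A'\subseteq R$ both have at least $q^{1.5}$ elements, then there is an arc from $A$ to $A'$.*

**Proof.** For $y\in\mathbb F_q^2$, let $d(y)$ count the $r\in A$ with $\det(r,y)=1$. Then $\sum_y d(y)=q|A|$. Distinct lines share at most one point, so $\sum_y d(y)^2\le q|A|+|A|^2$. By Cauchy–Schwarz, $d$ is positive on at least $q^2|A|/(q+|A|)$ points. It thus vanishes on at most $q^3/(q+|A|)<q^{1.5}$ points. ∎

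**Lemma 2.2.** *Let $x_t,e_t,h_t,\kappa_t\ge0$ for $t\in\mathbb Z_m$, with $\sum_t h_t\le1$. Assume that for all $t$,*

$$x_t\le x_{t-1}+e_t\qquad\text{and}\qquad x_t\le h_t\kappa_{t+1}+\kappa_th_{t+1}.$$

*Then $\max_t x_t\le \frac4{m^2}\sum_t\kappa_t+\sum_te_t$.*

**Proof.** The second assumption and Cauchy–Schwarz give $\sum_t\sqrt{x_t}\le2(\sum_t\kappa_t)^{1/2}$. So some $x_t$ is at most $\frac4{m^2}\sum_t\kappa_t$. Starting there, apply the first assumption around the cycle. ∎

## 3 Thresholds of Unimodal Valuations

### 3.1 Definitions and Examples

As in [8], a *unimodal valuation* is a concave $\mathsf F:[0,1]\to\mathbb R$ with $\mathsf F(0)=b$, $\mathsf F(1)=a$ and a unique maximum point.

**Definition 3.1 (Threshold).** $\tau(\mathsf F)=\sup\{x\in[0,1]:\mathsf F(x)\ge b\}$.

From now on, all valuations $\mathsf F$ are unimodal with $0<\tau(\mathsf F)<1$. The two main examples are:

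- $\mathsf E+\gamma\cdot\mathsf{SD}$, for $\gamma>0$. Here $\mathsf F(x)=b-(b-a)x+\gamma(b-a)\sqrt{x(1-x)}$, so $\tau=\gamma^2/(1+\gamma^2)$.
- $\mathsf E+\gamma\cdot\mathsf{Var}$, for $\gamma>1/(b-a)$. Here $\mathsf F(x)=b-(b-a)x+\gamma(b-a)^2x(1-x)$, so $\tau=1-1/(\gamma(b-a))$.

### 3.2 Properties

**Lemma 3.1.** *Let $\tau=\tau(\mathsf F)$. A player facing $p$ is happy if*

1. *she is active and $\operatorname{best}(p)\ge\tau$, or*
2. *she is idle and $\operatorname{best}(p)\le\tau$.*

*If she has a strategy that never wins, then she is happy only in these cases.*

**Proof.** We have $\mathsf F(0)=\mathsf F(\tau)=b$. By concavity and uniqueness of the maximum, $\mathsf F>b$ on $(0,\tau)$, and hence $\mathsf F$ decreases strictly on $[\tau,1]$. Put $v=\operatorname{best}(p)$. The minimizers of $\mathsf F$ on $[0,v]$ are therefore $v$, if $v\ge\tau$, and $0$, if $v\le\tau$. The winning probabilities available to the player lie in $[0,v]$, and they fill this interval if some strategy never wins. ∎

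## 4 Inexistence of Equilibria at Prescribed Thresholds

**Theorem 4.1.** *Let $Y,N\subset(0,1)$ be disjoint compact sets. There is a symmetric 2-players, 2-values game $\mathsf G$ such that, for every unimodal valuation $\mathsf F$:*

1. *if $\tau(\mathsf F)\in Y$, then $\mathsf G$ has an $\mathsf F$-equilibrium;*
2. *if $\tau(\mathsf F)\in N$, then $\mathsf G$ has no $\mathsf F$-equilibrium.*

We first outline the construction. Every strategy has a *name* in $R$ and wins along the arcs between names. This rules out idleness when both players use many names. A player who uses few names can be *hunted*.

Next, the strategies that beat a given strategy $v$ must be beaten by a common random reply. Otherwise, a mixture of them would form an equilibrium with $v$. The reply stores a copy of $v$ behind a fresh name and advances its *clocks*.

Hunting and storing could create $\mathsf E$-equilibria in which the players win often. A side game of *tickets* and *booths* prevents this by forcing the names to spread. Finally, we *plant* the desired equilibria by deleting the wins along certain arcs.

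### 4.1 The Game

Choose $\varepsilon\in(0,\frac12]$ with $Y\cup N\subseteq[\varepsilon,1-\varepsilon]$. Choose an integer $D\ge12/\varepsilon^2$ such that any point of $Y$ and any point of $N$ are more than $9/D$ apart. Put

$$K=\lceil 8/\varepsilon\rceil,\qquad L=3K^2,\qquad n=L^2,\qquad M=n^4 .$$

Let $q$ be a large prime and $k=\lceil q^{1.6}\rceil$. Asymptotic notation refers to $q\to\infty$ with $Y,N,\varepsilon,D$ fixed. It is uniform over all strategies, mixed profiles and valuations.

**Moves.** Let $I$ be the set of integers $g$ for which $[\frac{g-2}D,\frac{g-1}D]$ meets $Y$. For $g\in I$, put $\lambda_g=\frac{g-3}D$ and $\mu_g=\frac gD$. Then $12/\varepsilon\le g<D$, so $\lambda_g/\mu_g\ge1-\varepsilon/4$. There are four sorts of *moves*, where $g$ ranges over $I$:

- A *$g$-target* is an index $j\in[D]$. It beats no move.
- A *$g$-selector* is a permutation $\pi$ of $[D]$. It beats the $g$-targets $j$ with $\pi(j)\le g$.
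- A *$g$-guard* is a set of $\lambda_gD!$ permutations of $[D]$. It beats the $g$-selectors that it contains.
- A *cycle move* is an element $t\in\mathbb Z_L$. It beats $t-1$. The move $0$ also beats all guards.

Each move $z$ has a random *reply* $\psi(z)$. For a $g$-target, it is a uniformly random $g$-guard contained in the set of selectors that beat the target. For a selector it is $0$, for a guard it is $1$, and for a cycle move $t$ it is $t+2$. Every move that beats $z$ is beaten by $\psi(z)$ with probability at least $1-\varepsilon/4$.

**Clocks.** A *clock* has a value in $\{0,1\}\cup C$, where $C=\{2,\dots,L+1\}$. Put $t^+=t+1$ for $t\le L$, and $(L+1)^+=2$. Thus the path $0,1$ leads into the cycle $C$. To *advance* a clock is to replace $t$ by $t^{++}$.

**Tickets and booths.** A ticket or booth has a *color* in $[n]$, a *dial* in $\mathbb Z_M$, an *attack clock* and a *defense clock*. It is either *new*, with attack clock $1$ and defense clock $0$, or *old*, with both clocks in $C$. In addition, a ticket has a *signature* in $R$, and a booth has a *trap*, which is a subset of $R$ of size at most $q^{1.7}$.

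**Definition 4.1 (Base Strategy).** A *base strategy* consists of a *name* $r\in R$, a move, one booth of each color, and a sequence of nonempty *layers* of *items*. Exactly one of the booths is new.

Each item is a *prey* or a *hunter* and holds a name. No name is held by two preys or by two hunters.

Layer $0$ is the *front*. It consists of a prey holding $r$ with clock $0$ and, for each $r'$ with $r\to r'$, a hunter holding $r'$ with clock $1$. The other layers together consist of:

- at most $k$ hunters, each with a clock in $\{1\}\cup C$;
- at most $K$ preys, each carrying either a clock in $C$ or an old ticket;
- at most one further prey, which carries a new ticket with signature $r$.

A *clash* between two base strategies is a hunter of one and a prey of the other that hold the same name. Its *position* is $(i,j)$ if its items lie in layer $i$ of the first strategy and layer $j$ of the second. It is *decisive* if every other clash has a position $(i',j')\ne(i,j)$ with $i'\ge i$ and $j'\ge j$. There is at most one decisive clash.

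**Definition 4.2 (Base Rules).** The outcome between two base strategies is determined as follows.

- **(R1)** If there is no clash, a strategy wins if its move beats the other's move.
- **(R2)** If the prey of the decisive clash carries a clock, the prey and the hunter *show* their clocks.
- **(R3)** If that prey carries a ticket, the ticket *meets* the opponent's booth of the same color. If their dials are $t$ and $t+1$, the one with dial $t+1$ *prevails*. There is one exception, called a *theft*: if this is the ticket and its signature lies in the booth's trap, then the booth prevails. The one that prevails shows its attack clock, and the other shows its defense clock.

In (R2) and (R3), a strategy that shows $t^+$ against $t$ wins. Every remaining case is a draw.

The clock value $0$ never wins, and $1$ wins only against $0$. We use the following consequences repeatedly:

- A front prey never wins.
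- Under (R2), a hunter with clock $1$ wins only against a front prey.
- A new ticket wins only against a new booth, and a new booth only against a new ticket. When these two meet, the one that prevails wins.

**Definition 4.3 (The Game $\mathsf G$).** A base strategy is *bare* if its only layer is the front and its booths are some fixed default ones. The strategies of each player in $\mathsf G$ are:

- all base strategies;
- a *planted* copy of each bare strategy whose move is a target or a selector;
- a *safe* copy of one bare strategy.

Let $B=\{2,\dots,\lceil q^{0.9}\rceil+1\}\subseteq\mathbb F_q\setminus\{0,1\}$. Let $u$ and $v$ be strategies with names $r$ and $r'$.

- **(G1)** A base strategy $u$ beats $v$ if it does so under the base rules, unless $v$ is a planted target and $\det(r,r')\in B$.
- **(G2)** A planted strategy $u$ beats $v$ if $r\to r'$, unless, for some $g$, $u$ is a planted $g$-target and $v$ is a planted $g$-selector.
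- **(G3)** A planted selector $u$ also beats a planted target $v$ if no arc joins $r$ and $r'$ and the move of $u$ beats that of $v$.

There are no other wins. In particular, the safe strategy never wins.

Every win in $\mathsf G$ is also a win under the base rules, with copies treated as their originals. Hence $\mathsf G$ has no $(a,a)$ entry.

### 4.2 Renewals

To *renew* a strategy $u$, we first *edit* it. An edit may change the move, the booths, and the clocks and tickets of items, and it may discard items. It must leave exactly one new booth, at most one new ticket, and no prey with clock $0$. **Unless stated otherwise, an edit discards the front prey.**

We then draw a uniformly random name, sign the new ticket (if any) with it, and put its front before the old layers. We delete each old item that has the same role and name as an item of the new front. If the bound $k$ or $K$ is exceeded, we keep a uniformly random set of $k$ or $K$ of the items counted by that bound. Finally, we drop empty layers. The result is a random base strategy $u'$.

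**Lemma 4.2.** *Fix strategies $u,v$ and an edit of $u$.*

1. *With probability $1-o(1)$, the front of $u'$ has no clash with $v$, the name of $u'$ lies in no trap of $v$, and the exception in (G1) does not apply to $u'$ and $v$.*
2. *An item kept by the edit survives with probability at least $1-2/K-o(1)$. If the edit leaves at most $K$ preys without a new ticket, it survives with probability $1-o(1)$.*
3. *Suppose the event in part 1 occurs. If $u$ and $v$ have no clash, neither do $u'$ and $v$. A decisive clash of $u$ and $v$ remains decisive if its item in $u$ survives.*

**Proof.** The strategy $v$ has at most $k+q$ hunters and $K+2$ preys. So at most $k+q+(K+2)q+nq^{1.7}+|B|q=o(|R|)$ names violate part 1.

A given item is duplicated by the new front with probability at most $q/|R|$. The random selection keeps $k$ out of at most $k+q$ hunters, and $K$ out of at most $K+2$ preys. This gives part 2.

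In part 3, no clash is created, and the order of the surviving layers is unchanged. ∎

**Lemma 4.3.** *The following hold in $\mathsf G$.*

1. *If there is an arc from the name of $u$ to the name of $v$, then $u$ beats $v$. The only exceptions are that $u$ is safe, or that $u$ is a planted $g$-target and $v$ a planted $g$-selector for some $g$.*
2. *Let $X\subseteq R$ with $|X|\le k$, and let $z$ be a move. Some random strategy beats, with probability $1-o(1)$ each, every strategy with name in $X$ and every planted strategy whose move is beaten by $z$.*
3. *If $p$ wins with probability $x$ against some mixed strategy, then $\operatorname{best}(p)\ge(1-\varepsilon/2)\,x$.*

**Proof.** (1) There is exactly one clash at position $(0,0)$. It is decisive, and $u$ shows $1$ against $0$. Since $1\notin B$, the claim follows from Definition 4.3.

(2) Take a random name, the move $z$, and one further layer of hunters with clock $1$. These hold the names of $X$ that the front does not already hunt. For a given $v$, the event of Lemma 4.2(1) again has probability $1-o(1)$; assume that it occurs. If the name of $v$ is in $X$, the unique clash at position $(1,0)$ is decisive, and $v$ loses. If $v$ is planted and its name is not in $X$, there is no clash, and (R1) applies.

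(3) Given $v$, edit it as follows. Keep all items, including the front prey. Advance all clocks, so that all tickets and booths become old. Replace the booth of a uniformly random color by a new booth, and replace the move $z$ by $\psi(z)$. Let $v'$ be the renewal.

Suppose $u$ beats $v$. If it wins by (R1), then $v'$ beats $u$ with probability at least $1-\varepsilon/4-o(1)$. Otherwise $u$ shows $t^+$ and $v$ shows $t$. With probability at least $1-2/K-1/n-o(1)$, the event of Lemma 4.2(1) occurs and the item and booth of $v$ that were involved both survive. Then $v'$ shows $t^{++}$ against $t^+$ and wins.

In both cases $v'$ beats $u$ with probability at least $1-\varepsilon/2$. Average over $u$ and $v$. ∎

### 4.3 Equilibria in Expectation

We now come to the central step.

**Proposition 4.4.** *For large $q$, in every $\mathsf E$-equilibrium of $\mathsf G$ the probability that some player wins is less than $\varepsilon$.*

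**Proof.** Draw a pair of strategies from the equilibrium. Throughout this proof, we evaluate outcomes under the base rules, which can only add wins.

A player may deviate by renewing the strategy that she draws, with an edit that depends on it. In $\mathsf G$, this does not raise her winning probability. By Lemma 4.2(1), it raises it by at most $o(1)$ under the base rules. So every rule for editing satisfies

$$\Pr[\text{a win is gained}]\le\Pr[\text{a win is lost}]+o(1).\tag{$*$}$$

All edits below leave at most $K$ preys without a new ticket. Discarding the front prey loses no win. By Lemma 4.2, every win not affected by the rest of the edit therefore persists with probability $1-o(1)$.

In Steps 1–4, we fix one player as the *hider* and the other as the *seeker*. We consider decisive clashes between a prey of the hider and a hunter of the seeker. These steps apply to both assignments of the roles.

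**Step 1: Thefts.** Let the hider renew with no further edit. Her new ticket gets a random signature. So each theft from it by the seeker's new booth becomes a win for her with probability $1-o(1)$. By $(*)$, such thefts have probability $o(1)$.

**Step 2: Front preys.** Let $U$ be the set of names that the hider uses with probability at least $q^{-1.7}$. Then $|U|\le q^{1.7}$.

Let the seeker replace the trap of his new booth by $U$. He can lose only the wins bounded in Step 1. He gains whenever the hider has a name in $U$ and was winning by her new ticket. So this event has probability $o(1)$.

Now let the hider edit her strategies with names in $U$. She discards the prey with the new ticket, if there is one. She keeps the front prey, and gives it a new ticket of uniformly random color and dial in place of its clock. By the previous paragraph, she loses $o(1)$. Whenever her front prey was in the decisive clash, she gains a win against the new booth with probability $1/(nM)-o(1)$. So the probability that her name is in $U$ and her front prey is in the decisive clash is $o(1)$.

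The probability that her name is outside $U$ and is held by a hunter of the seeker is at most $(k+q)q^{-1.7}=o(1)$. Hence *her front prey is in the decisive clash with probability $o(1)$*.

Finally, let the seeker advance all hunter clocks of value $1$. He loses only wins against the front prey. He gains whenever he was losing by showing a hunter clock $1$. So *such losses have probability $o(1)$* as well.

**Step 3: New tickets against new booths.** Let $x_t$ be the probability that the hider's new ticket meets the seeker's new booth and that their dials are $t$ and $t+1$ in some order.

Let either player change the dial of that ticket or booth to $t+2$ whenever it is $t$. Up to $o(1)$, which accounts for thefts, the player gains the meetings lost with dial $t$ and gives up only those won with dial $t$. Adding $(*)$ for the two players gives $x_t\le x_{t-1}+o(1)$.

The two dials are independent, so Lemma 2.2 applies with their distributions as $h$ and $\kappa$. It gives

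$$x_t\le4/M^2+o(1).$$

Thus new tickets and new booths produce wins with total probability at most $4/M+o(1)$.

**Step 4: New against old.** First let $y$ be the probability that the seeker's new booth shows $1$ and loses. Let $w$ be his winning probability. Let him advance the clocks of this booth and then replace the booth of a uniformly random color by a new one. He now wins with probability at least $(1-1/n)(w-4/M+y)-o(1)$. Hence

$$y\le\frac1{n-1}+\frac4M+o(1).$$

Next let $y_t$ be the probability that the hider's new ticket has dial $t$, shows $1$ and loses. Let her redraw its color and dial uniformly whenever its dial is $t$. She gains at least $y_t/(nM)-o(1)$ and loses at most $x_{t-1}+o(1)$. So $y_t\le4n/M+o(1)$.

Call $t$ *popular* if she has a new ticket with dial $t$ with probability more than $n^{-2}$. There are at most $n^2$ popular dials, and they contribute at most $4n^3/M+o(1)=4/n+o(1)$ to $\sum_ty_t$.

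A ticket that shows $1$ has prevailed, so its dial exceeds the dial of one of the seeker's $n$ booths by $1$. Conditioning on the seeker's strategy, we see that the unpopular dials contribute at most $n\cdot n^{-2}$. Thus $\sum_ty_t\le5/n+o(1)$.

Let $\xi$ be the probability that some player loses while showing $0$ or $1$. Steps 2–4, for both assignments of the roles, give

$$\xi\le2\Big(\frac8M+\frac1{n-1}+\frac5n\Big)+o(1)\le\frac{14}{L^2}+o(1).$$

**Step 5: Losers who show a clock in $C$.** We assign each comparison of clocks to a *channel*. Under (R2), the channel records which player owns the hunter and which name it holds. Under (R3), it records which player owns the booth, the color, and whether the ticket or the booth prevails.

Each clock in a player's strategy can be shown in only one channel. In each channel, the owner of the hunter or booth has at most one clock.

Let $x_t(\chi)$ be the probability that $t$ and $t^+$ are shown in channel $\chi$. Fix a player and $t\in C$. Let $\mathrm{loss}(\chi)$ and $\mathrm{win}(\chi)$ be the probabilities that she shows $t$ in $\chi$ and loses or wins, respectively. Let her advance all clocks of value $t$ in those channels where $\mathrm{loss}(\chi)>\mathrm{win}(\chi)$. By $(*)$,

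$$\sum_\chi\max\{\mathrm{loss}(\chi)-\mathrm{win}(\chi),\,0\}=o(1).$$

Write $t^-$ for the predecessor of $t$ on the cycle $C$. The losses of the two players add up to $x_t(\chi)$. Their wins add up to $x_{t^-}(\chi)$, plus $x_1(\chi)$ if $t=2$. So there are $e_t(\chi)\ge0$ with

$$x_t(\chi)\le x_{t^-}(\chi)+e_t(\chi),\qquad\sum_\chi\sum_{t\in C}e_t(\chi)\le\xi+o(1).$$

Let $h_t(\chi)$ be the probability that the owner of the hunter or booth has a clock of value $t$ in $\chi$. Let $\kappa_t(\chi)$ be the expected number of the other player's clocks of value $t$ in $\chi$. Then $\sum_th_t(\chi)\le1$. Since the players randomize independently,

$$x_t(\chi)\le h_t(\chi)\kappa_{t^+}(\chi)+\kappa_t(\chi)h_{t^+}(\chi).$$

The preys and tickets of a strategy have at most $2K$ clocks in $C$. Hence $\sum_\chi\sum_{t\in C}\kappa_t(\chi)\le4K$. Applying Lemma 2.2 in each channel and summing, we get

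$$\sum_\chi\sum_{t\in C}x_t(\chi)\le L\Big(\frac{16K}{L^2}+\xi+o(1)\Big)\le\frac{16K+14}L+o(1).$$

**Step 6: Wins by (R1).** Let a player replace each target move $z$ by $\psi(z)$. She loses nothing, so targets lose by (R1) with probability $o(1)$. Consequently, selectors win by (R1) with probability $o(1)$.

Replacing selectors by $0$ now shows that they lose by (R1) with probability $o(1)$. Replacing guards by $1$ then shows the same for guards.

Let $x'_t$ be the probability that the cycle move $t$ loses by (R1). Replacing $t$ by $t+2$, for each of the two players, gives $x'_t\le x'_{t-1}+o(1)$. By Lemma 2.2, (R1) produces a win with probability at most $4/L+o(1)$.

Altogether, some player wins with probability at most

$$\frac{14}{L^2}+\frac{16K+18}L+o(1)\le\frac{20K}L<\varepsilon.\qquad∎$$

### 4.4 Proof of Theorem 4.1

Write $\tau=\tau(\mathsf F)$, and let $q$ be large.

**Part 1.** Let $\tau\in Y$, and choose $g\in I$ with $\tau\in[\frac{g-2}D,\frac{g-1}D]$. Let $p_1$ be uniform on the planted $g$-selectors and $p_2$ uniform on the planted $g$-targets. Any fixed strategy clashes with a bare strategy of random name with probability $O(q^{-0.4})$.

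Player 2 is idle. No move beats more than a fraction $\lambda_g$ of the $g$-selectors. So $\operatorname{best}(p_1)\le\lambda_g+o(1)\le\tau$.

Against $p_2$, every planted $g$-selector wins with the same probability

$$\frac q{|R|}+\mu_g\Big(1-\frac{2q}{|R|}\Big)=\mu_g+O(1/q).$$

The other planted strategies win with probability $O(1/q)$. By (G1), a base strategy wins with probability at most $\mu_g(1-q^{-0.1})+O(q^{-0.4})$, which is also smaller. So player 1 is active, and $\operatorname{best}(p_2)\ge\mu_g-o(1)\ge\tau$.

By Lemma 3.1, $\langle p_1,p_2\rangle$ is an $\mathsf F$-equilibrium.

**Part 2.** Let $\tau\in N$. Assume, for a contradiction, that $\langle p_1,p_2\rangle$ is an $\mathsf F$-equilibrium, with supports $S$ and $T$.

Because of the safe strategy, each player is in one of the two cases of Lemma 3.1. By Proposition 4.4, they are not both in the first case. By symmetry, we may assume that player 2 is idle and

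$$\operatorname{best}(p_1)\le\tau\le1-\varepsilon.\tag{1}$$

*Both supports use many names.* By (1) and Lemma 4.3(2), $S$ uses more than $k$ names. Suppose $T$ uses at most $k$ names. Then $\operatorname{best}(p_2)=1-o(1)>\tau$, so player 1 is active and wins with probability $1-o(1)$. Lemma 4.3(3) now contradicts (1). So $T$ uses more than $k$ names too.

*The supports essentially consist of selectors and targets.* Sort the strategies into *kinds*: base, safe, and, for each $g\in I$, planted $g$-targets and planted $g$-selectors. Call a kind *heavy* in a support if its members there use at least $q^{1.5}$ names. The other kinds use $o(k)$ names in total, so each support has a heavy kind.

No strategy in $T$ beats one in $S$. By Lemmas 2.1 and 4.3(1), there is therefore a $g\in I$ such that the planted $g$-targets are the only heavy kind in $T$, and the planted $g$-selectors are the only heavy kind in $S$. By the same lemmas, some strategy in $S$ beats one in $T$. So player 1 is not idle. She is thus active, and $\operatorname{best}(p_2)\ge\tau$.

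Write $\lambda=\lambda_g$, $\mu=\mu_g$ and $\delta=q^{-1/2}$. Let $y_j$ be the $p_2$-probability of the planted $g$-targets with index $j$. Relabel the indices so that $y_1\ge\dots\ge y_D$, and put

$$y(\pi)=\sum_{j:\,\pi(j)\le g}y_j,\qquad y^*=y_1+\dots+y_g .$$

Consider the planted $g$-selector with name $r$ and move $\pi$. Its winning probability against $p_2$ differs from $y(\pi)$ by at most the $p_2$-probability of the names adjacent to $r$. These probabilities sum to $2q$ over all $r$. So they exceed $\delta$ for at most $2q^{1.5}$ names.

Let $X$ consist of these names and of the names used in $S$ by kinds that are not heavy. Then $|X|\le k$. The strategies in $S$ with names outside $X$ are planted $g$-selectors. Let $\Pi\ne\emptyset$ be the set of their moves, and put $f=|\Pi|/D!$. Since player 1 is active,

$$\tau\le y^*+\delta,\qquad\text{and}\qquad y(\pi)\ge y^*-2\delta\quad\text{for all }\pi\in\Pi.\tag{2}$$

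*A lower bound on $\tau$.* If $f\le\lambda$, take a $g$-guard containing $\Pi$. Otherwise, take a uniformly random $g$-guard contained in $\Pi$. Lemma 4.3(2), applied to $X$ and this move, gives $\operatorname{best}(p_1)\ge\min\{1,\lambda/f\}-o(1)$. With (1), this yields

$$\lambda\le\lambda/f\le\tau+o(1).\tag{3}$$

Since $\lambda/\mu\ge1-\varepsilon/4$ and $\tau\le1-\varepsilon$, it follows that $f>\mu$.

*An upper bound on $\tau$.* Only a fraction $\mu$ of all permutations satisfy $\pi(1)\le g$. So some $\pi\in\Pi$ has $\pi(1)>g$, and thus $y(\pi)\le y^*-y_1+y_{g+1}$. By (2), $y_1\le y_g+2\delta$.

Let $d\ge g$ be the largest index with $y_d\ge y_g-2\delta$. Then $y_1\le y_d+4\delta\le1/d+4\delta$, so (2) gives $\tau\le g/d+o(1)$.

If $\pi(j)\le g$ for some $j>d$, then $y(\pi)\le y^*-y_g+y_j<y^*-2\delta$, so $\pi\notin\Pi$. Therefore

$$f\le\binom dg\Big/\binom Dg\le(d/D)^2 .$$

Combining these bounds with (3), we obtain

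$$\tau^2\le\mu^2(D/d)^2+o(1)\le\mu^2/f+o(1)\le(\mu^2/\lambda)\,\tau+o(1).$$

Hence $\lambda-o(1)\le\tau\le\mu^2/\lambda+o(1)$. As $g\ge6$, we have $\mu^2/\lambda\le(g+6)/D$. But $Y$ meets $[\frac{g-2}D,\frac{g-1}D]$, so $\tau$ is within $8/D+o(1)$ of $Y$. This contradicts the choice of $D$. ∎

For the examples of Section 3.1, the threshold is a continuous and strictly increasing function of $\gamma$. So we obtain:

**Corollary 4.5.** *For disjoint compact sets $\Gamma_1,\Gamma_0\subset(0,\infty)$, some 2-players, 2-values game has an $(\mathsf E+\gamma\cdot\mathsf{SD})$-equilibrium for all $\gamma\in\Gamma_1$ and for no $\gamma\in\Gamma_0$. The same holds for $\mathsf E+\gamma\cdot\mathsf{Var}$ if both sets lie in $(\frac1{b-a},\infty)$.*

**Corollary 4.6.** *For $0<\varepsilon\le\frac12$, some 2-players, 2-values game with $2^{\mathrm{poly}(1/\varepsilon)}$ strategies has no $\mathsf F$-equilibrium for any unimodal $\mathsf F$ with $\tau(\mathsf F)\in[\varepsilon,1-\varepsilon]$.*

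**Proof.** Take $Y=\emptyset$ and $N=[\varepsilon,1-\varepsilon]$. Then there are only cycle moves and no planted strategies. Every $o(1)$ term that is used is at most $\mathrm{poly}(K,L,n,M)\cdot q^{-0.1}$. So a prime $q=\mathrm{poly}(1/\varepsilon)$ suffices, and each strategy is described by $\mathrm{poly}(1/\varepsilon)$ bits. ∎

## 5 Existence of Equilibria

We now consider an arbitrary 2-players, 2-values game with at most $s$ strategies per player, where $s\ge2$. For a column $j$, let $S_j$ be the set of rows that beat $j$. An $(a,a)$ entry is an equilibrium for every unimodal valuation, so a counterexample has no such entry.

### 5.1 Games with Few Strategies

**Theorem 5.1.** *Let $0<\varepsilon\le\frac18$ and $t=\lfloor1/(6\varepsilon)\rfloor$. Let $\mathsf F,\mathsf F'$ be unimodal with $\tau(\mathsf F)\in(0,\varepsilon]$ and $\tau(\mathsf F')\in[\frac12,1)$. If $s<(8\varepsilon)^{-t/2}$, then the game has an $\mathsf F$-equilibrium or an $\mathsf F'$-equilibrium.*

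**Proof.** Assume that it has neither, and take an $\mathsf E$-equilibrium $\langle p_1,p_2\rangle$. By Lemma 3.1, we may assume that $\operatorname{best}(p_1)<\varepsilon$.

Suppose $p_1(S_j)\ge2\varepsilon$ for some column $j$. Let $p$ be $p_1$ conditioned on $S_j$. Then $\operatorname{best}(p)\le\frac12$, and $p$ surely beats $j$. So $p$ and $j$ form an $\mathsf F'$-equilibrium, a contradiction.

Hence $p_1(S_j)<2\varepsilon$ for all $j$. As player 1 is active, $\operatorname{best}(p_2)<2\varepsilon$. Moreover, every column draws against $p_1$ with probability at least $1-3\varepsilon$.

Sample $t$ columns independently from $p_2$, and let $\hat p_2$ be their empirical distribution. The rows that draw with all of them have $p_1$-probability at least $1-3\varepsilon t\ge\frac12$. Conditioning $p_1$ on these rows gives a mixed strategy $\hat p_1$ with $\operatorname{best}(\hat p_1)\le2\varepsilon\le\frac12$.

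Both players are idle in $\langle\hat p_1,\hat p_2\rangle$. Since it is not an $\mathsf F'$-equilibrium, $\operatorname{best}(\hat p_2)>\frac12$. So, for every sample, some row beats more than $t/2$ of the sampled columns. A fixed row does so with probability at most $2^t(2\varepsilon)^{t/2}=(8\varepsilon)^{t/2}$. Thus $s\,(8\varepsilon)^{t/2}\ge1$, a contradiction. ∎

### 5.2 Extreme Thresholds

**Theorem 5.2.** *The following hold for unimodal valuations $\mathsf F$ and $\mathsf F'$.*

1. *There is a $\tau_0>0$, depending on the game, such that an $\mathsf F$-equilibrium exists whenever $\tau(\mathsf F)\in(0,\tau_0)$.*
2. *If there is no $\mathsf F'$-equilibrium for some $\mathsf F'$ with $\tau(\mathsf F')\in[1-\frac1s,1)$, then an $\mathsf F$-equilibrium exists whenever $\tau(\mathsf F)\in(0,\frac14]$.*

**Proof.** (1) Take an $\mathsf E$-equilibrium. Let $\tau_0$ be its least nonzero winning probability, or $1$ if neither player ever wins. Lemma 3.1 applies to both players.

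(2) Call a set of one player's strategies *dominated* if some strategy of the opponent beats all its members. The uniform distribution $p$ on an undominated set satisfies $\operatorname{best}(p)\le1-\frac1s\le\tau(\mathsf F')$.

Fix a column $j$. If $S_j$ were undominated, the uniform distribution on $S_j$ would form an $\mathsf F'$-equilibrium with $j$. So some column $j'$ beats all rows in $S_j$. No row beats both $j$ and $j'$, so $\{j,j'\}$ is undominated.

Let $Z$ be the set of rows that draw with both $j$ and $j'$. If $Z$ were undominated, the uniform distributions on $Z$ and on $\{j,j'\}$ would form an $\mathsf F'$-equilibrium. So $Z$ is dominated.

The rows are thus covered by four dominated sets: $Z$, $S_{j'}$, the rows beaten by $j$, and the rows beaten by $j'$, which include $S_j$. Hence $\operatorname{best}(p)\ge\frac14$ for every mixed strategy $p$ of player 1. The same argument applies to player 2. By Lemma 3.1, every $\mathsf E$-equilibrium is an $\mathsf F$-equilibrium when $\tau(\mathsf F)\le\frac14$. ∎

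So no game realizes a set $N$ that accumulates at $0$. Nor does any game realize a set $N$ that accumulates at $1$ and meets $(0,\frac14]$.

## 6 Conclusion

With only two cost values, existence and inexistence of equilibria can be prescribed on any two disjoint compact sets of thresholds in $(0,1)$. The narrow windows of the games $\mathsf C_m$ are thus not a general law. However, covering both a small threshold and one of at least $\frac12$ requires exponentially many strategies.

Three questions remain open. Theorem 4.1 leaves the thresholds outside $Y\cup N$ unspecified: which sets occur *exactly* as the set of thresholds with an equilibrium? Is the exponent in Theorem 5.1 of the right order? Finally, what is the best constant in Theorem 5.2(2)? It is at least $\frac14$, and the game $\mathsf C_3$ shows that it is at most $\frac13$.
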